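# A Short Proof of the NP-Hardness of the ReLU Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a nonnegative matrix $X$ and a rank $r$, the Frobenius ReLU matrix decomposition problem (Fro-RMD) asks for factors $W$ and $H$ of inner dimension $r$ that minimize $\|X-\max(0,WH)\|_F^2$. Seraghiti, Vandaele and Gillis recently showed that it is NP-hard already when $X$ is binary and $r=1$. We give a simpler proof of their theorem, by a direct reduction from Clique. The analysis needs no estimate on individual entries of the factors. It consists of an orthogonal projection and two uses of the fact that a quadratic form on the unit ball is bounded by the Frobenius norm of its matrix. Independently, we use the same tools to verify the original reduction from Cut-Norm.

## 1 Introduction

A ReLU matrix decomposition (RMD) represents a nonnegative matrix $X\in\mathbb{R}^{m\times n}$ by the entrywise positive part of a low-rank matrix. Saul [1] proposed this model for sparse data. Its least-squares version, Fro-RMD, is

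$$\min_{W\in\mathbb{R}^{m\times r},\ H\in\mathbb{R}^{r\times n}}\ \|X-\max(0,WH)\|_F^2 .$$

Seraghiti, Vandaele and Gillis [2, Theorem 2.1] proved that Fro-RMD is NP-hard for binary $X$ and $r=1$. We know of no other proof. Theirs starts from the hardness of Cut-Norm for $\pm1$ matrices, which Gillis and Vavasis [3] obtained by a separate reduction from Max-Cut. It then symmetrizes a solution, determines the signs of four auxiliary parameters, confines every suitably scaled entry of the factors to a short interval, and propagates these errors through the objective.

The proof given here needs none of these steps, and its only external ingredient is the NP-hardness of Clique [4]. The idea is that all rows of $\max(0,wh^\top)$ lie on two rays with disjoint supports. If $X$ has some very long all-ones rows, one ray is spent on fitting them, and every column given to the other ray has a fixed price. We set this price so that the best choice of columns is a maximum clique.

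Several ingredients have precedents. Paying a fixed price per column is the penalized form of sparse PCA studied by d'Aspremont, Bach and El Ghaoui [5]. Tillmann and Pfetsch [6] and Magdon-Ismail [7] reduce Clique to sparse PCA through the largest eigenvalue of an induced subgraph. The closest construction is Vandaele's reduction from Clique to rank-2 nonnegative matrix factorization [8], which builds on a formula of Belachew and Gillis [9]. There too, a heavy border occupies one rank-one term, while a diagonally shifted adjacency matrix steers the other to a clique. That work treats a different problem, with nonbinary matrices. Simulating a large weight by repeated binary columns is also done in [2]. We use no result from these papers.

**Outline of the paper.** Section 2 contains the complete NP-hardness proof (Theorem 2.1). The statement of [2, Theorem 2.1] also includes the correctness of one particular reduction from Cut-Norm. Section 3 reproves that assertion (Proposition 3.1), although it is not needed for NP-hardness.

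## 2 Complexity of Fro-RMD

We write $\mathbf 1$ for an all-ones vector or matrix, $\mathbf 1_S$ for the indicator vector of a set $S$, and $x(S)$ and $Q(S,S)$ for restrictions to $S$. The objective is denoted by

$$F(w,h)=\|X-\max(0,wh^\top)\|_F^2 .$$

If $Q$ is a square matrix, $x$ vanishes outside $S$, $\|x\|\le 1$ and $\lambda>0$, then

$$x^\top Qx\ \le\ \|Q(S,S)\|_F\ \le\ \lambda+\frac{\|Q(S,S)\|_F^2-\lambda^2}{2\lambda}. \tag{1}$$

The first inequality is Cauchy–Schwarz, and the second is $(\|Q(S,S)\|_F-\lambda)^2\ge0$.

The two decision problems are the following.

> **R1-RMD.**
> *Given:* a binary $m$-by-$n$ matrix $X$ and a threshold $T\ge 0$.
> *Question:* is $F(w,h)\le T$ for some $w\in\mathbb{R}^m$ and $h\in\mathbb{R}^n$?

> **Clique.**
> *Given:* a simple graph $G$ on $V=\{1,\dots,d\}$, with $d\ge2$, and an integer $1\le k\le d$.
> *Question:* does $G$ have $k$ pairwise adjacent vertices?

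Clique is NP-complete [4]. Fix an instance $(G,k)$, and let $A$ be the adjacency matrix of $G$ *with ones on the diagonal*. Form a binary matrix with $d$ columns by taking one row $\mathbf 1_{\{i,j\}}^\top$ for each edge $\{i,j\}$, and $d+1-\deg(i)$ rows $\mathbf 1_{\{i\}}^\top$ for each vertex $i$. The Gram matrix of its columns is $dI+A$. Stacking $d$ copies of this binary matrix gives $Y\in\{0,1\}^{\ell\times d}$ with

$$Y^\top Y=d^2I+dA,\qquad \ell\le\|Y\|_F^2=d^3+d^2. \tag{2}$$

Set $m=\ell+d-1$, $N=d^2m^2$, $n=d+N$, and

$$X=\begin{pmatrix} Y & \mathbf 0_{\ell\times N}\\ \mathbf 1_{(d-1)\times d} & \mathbf 1_{(d-1)\times N}\end{pmatrix}\in\{0,1\}^{m\times n},\qquad T=d^3-k .$$

Since $m=O(d^3)$ and $n=O(d^8)$, this instance is built in polynomial time.

**Theorem 2.1.** *Some pair $(w,h)$ satisfies $F(w,h)\le T$ if and only if $G$ has a clique with $k$ vertices. In particular, Fro-RMD is NP-hard for binary matrices and $r=1$.*

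*Proof.*

**The *if* part.** Let $S$ be a clique with $k$ vertices. Take $h_j=1$ for $j\in S$ and $h_j=-1$ for all other columns, and take

$$w=\begin{pmatrix} Y\mathbf 1_S/k\\ -\mathbf 1_{d-1}\end{pmatrix}.$$

Each of the first $\ell$ rows of $X$ is then approximated by its orthogonal projection onto the indicator vector of $S$. By (2), these rows have total error

$$\|Y\|_F^2-\frac{\|Y\mathbf 1_S\|^2}{k}=d^3+d^2-(d^2+dk)=d^3-dk .$$

Each of the $d-1$ all-ones rows is approximated by $0$ on $S$ and by $1$ elsewhere, so it has error $k$. Therefore $F(w,h)=d^3-dk+(d-1)k=T$.

**The *only if* part.** Suppose that $F(w,h)\le T$.

**Step 1: projection eliminates $w$.** Normalize the vectors $\max(0,h)$ and $\max(0,-h)$ to unit length, leaving a zero vector unchanged. Call the results $p$ and $q$, in an order such that $0\le\mathbf 1^\top p\le\mathbf 1^\top q$. Their supports are disjoint, and every row of $\max(0,wh^\top)$ is a multiple of $p^\top$ or of $q^\top$.

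For every vector $x$ and scalar $\alpha$ we have $\|x-\alpha p\|^2\ge\|x\|^2-(x^\top p)^2$, and likewise for $q$. Summing over the rows $x_i^\top$ of $X$ gives

$$\|X\|_F^2-F(w,h)\ \le\ \sum_{i=1}^m\max\{(x_i^\top p)^2,(x_i^\top q)^2\}\ \le\ \|Yp(V)\|^2+\|Xq\|^2 . \tag{3}$$

For the last inequality, the maximum equals its second term on the all-ones rows, and it is at most the sum of both terms on the other rows.

**Step 2: the term in $p$.** Let $S=\{j\in V: p_j>0\}$ and $s=|S|$. Let $z$ be the number of unordered pairs of distinct nonadjacent vertices in $S$, so that $\|A(S,S)\|_F^2=s^2-2z$. If $s\ge1$, then (1) with $\lambda=s$ gives

$$p(V)^\top A\,p(V)\le s-\frac zs\le s-\frac zd .$$

By (2), it follows that

$$\|Yp(V)\|^2\le d^2+ds-z . \tag{4}$$

This also holds when $s=0$, since then $p(V)=0$ and $z=0$.

**Step 3: the term in $q$.** The vector $q$ vanishes outside $S'=\{1,\dots,n\}\setminus S$. All entries of $Q=X^\top X$ equal $d-1$, except possibly the $d^2$ entries indexed by $V\times V$, which lie in $[0,m]$. Put $\lambda=(d-1)(n-s)$, and note that $\lambda\ge N$. Then $\|Q(S',S')\|_F^2\le\lambda^2+d^2m^2=\lambda^2+N$, so (1) gives

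$$\|Xq\|^2\le(d-1)(n-s)+\tfrac12 . \tag{5}$$

**Step 4: extracting a clique.** Substituting (4), (5) and $\|X\|_F^2=d^3+d^2+(d-1)n$ into (3) yields

$$F(w,h)\ \ge\ d^3-(s-z)-\tfrac12 .$$

Since $F(w,h)\le d^3-k$ and $s-z$ is an integer, $s-z\ge k$. Delete from $S$ one endpoint of each of its $z$ nonadjacent pairs. What remains is a clique with at least $s-z\ge k$ vertices. $\square$

The proof also locates the optimal value. If $\omega(G)$ is the clique number of $G$, then

$$d^3-\omega(G)-\tfrac12\ \le\ \inf_{w,h}F(w,h)\ \le\ d^3-\omega(G).$$

## 3 The reduction from Cut-Norm

In this section, $X$, $T$, $N$ and $s$ refer to the construction of [2]. Given $M\in\{\pm1\}^{s\times t}$ and $D\in\mathbb N$, it sets

$$X=\begin{pmatrix} \frac12(M+\mathbf 1_{s\times t}) & \mathbf 1_{s\times N} & \mathbf 1_{s\times N}\\ \mathbf 1_{N\times t} & \mathbf 1_{N\times N} & \mathbf 0_{N\times N}\\ \mathbf 1_{N\times t} & \mathbf 0_{N\times N} & \mathbf 1_{N\times N}\end{pmatrix},\qquad T=N(s+t)+\frac{st-D}{2},$$

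with $N=432s^3t^3$. We keep the witness and the symmetrization used in [2], and replace the entrywise estimates by the following consequence of (1).

**Lemma 3.1.** *Let $Z\in\{0,1\}^{a\times b}$ have $z$ zero entries, where $a,b\ge N$. Every matrix $\Theta$ of rank at most one satisfies $\|Z-\Theta\|_F^2\ge z-2z^2/N$.*

*Proof.* Let $z_j$ be the number of zeros in column $j$. Then $(Z^\top Z)_{ij}=a-c_{ij}$, where $c_{ij}$ counts the rows with a zero in column $i$ or in column $j$. We have

$$z_i+z_j-z_iz_j\le c_{ij}\le\min(z,\,z_i+z_j).$$

Summing over ordered pairs gives $\sum c_{ij}\ge2bz-z^2$ and $\sum c_{ij}^2\le2bz^2$. Hence

$$\|Z^\top Z\|_F^2\le a^2b^2-4abz+2(a+b)z^2 .$$

By (1) with $\lambda=ab$, every unit vector $x$ satisfies $\|Zx\|^2\le ab-2z+2z^2/N$. Choose $x$ so that all rows of $\Theta$ are multiples of $x^\top$. Projecting as in Step 1, and using $\|Z\|_F^2=ab-z$, we get

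$$\|Z-\Theta\|_F^2\ge\|Z\|_F^2-\|Zx\|^2\ge z-2z^2/N. \qquad\square$$

**Proposition 3.1.** *Let $N>4s^2t^2$ be any integer. Some pair $(w,h)$ satisfies $F(w,h)\le T$ if and only if $u^\top Mv\ge D$ for some $u\in\{\pm1\}^s$ and $v\in\{\pm1\}^t$.*

*Proof.* For sign vectors $u$ and $v$, put $\tilde u=(u,\mathbf 1_N,-\mathbf 1_N)$ and $\tilde v=(v,\mathbf 1_N,-\mathbf 1_N)$. Up to permutations, $P=\max(0,\tilde u\tilde v^\top)$ is block diagonal with two all-ones blocks. It agrees with $X$ on the lower-right $2N\times2N$ corner. It differs from $X$ in $N(s+t)$ entries of the side blocks and in $(st-u^\top Mv)/2$ entries of the upper-left block. Thus

$$F(\tilde u,\tilde v)=N(s+t)+\frac{st-u^\top Mv}{2}, \tag{6}$$

which proves the *if* part.

Conversely, let $F(w,h)\le T$, and note that $T\le3stN<N^2$. In each of the two groups of $N$ identical rows, copy the entry of $w$ with the smallest row error to the whole group. Then do the same for $h$. This does not increase $F$.

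Now $wh^\top$ is constant on each of the two all-ones $N\times N$ blocks of $X$. Both constants are positive, since otherwise $F\ge N^2$. If $w$ had the same sign on both groups, $\max(0,wh^\top)$ would have rank one on the corner. The corner has nonzero singular values $N,N$, so again $F\ge N^2$. Hence, after negating both $w$ and $h$ if necessary, their signs are $\tilde u$ and $\tilde v$ for some $u$ and $v$, where zero counts as positive.

Outside the two blocks of $P$, both $P$ and $\max(0,wh^\top)$ vanish, so they have the same error. Inside these blocks, the errors of $P$ are the numbers $z_1$ and $z_2$ of zeros of $X$, and $z_1+z_2\le st$. Each block has at least $N$ rows and $N$ columns, and $\max(0,wh^\top)$ has rank at most one on it. Lemma 3.1 therefore gives

$$T\ \ge\ F(w,h)\ \ge\ F(\tilde u,\tilde v)-\frac{2(z_1^2+z_2^2)}{N}\ >\ F(\tilde u,\tilde v)-\frac12 .$$

By (6), the integer $u^\top Mv$ exceeds $D-1$, so it is at least $D$. $\square$

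## 4 Conclusion

We reproved the NP-hardness of rank-1 Fro-RMD for binary matrices directly from Clique. Once one factor is eliminated by projection, the error is bounded in terms of two quadratic forms on disjoint sets of columns, and the elementary inequality (1) controls both. The same inequality verifies the reduction of [2], with padding of order $s^2t^2$ in place of $s^3t^3$.

## References

[1] L. K. Saul, "A nonlinear matrix decomposition for mining the zeros of sparse data," *SIAM Journal on Mathematics of Data Science*, vol. 4, no. 2, pp. 431–463, 2022.

[2] G. Seraghiti, A. Vandaele, and N. Gillis, "The ReLU matrix decomposition: NP-hardness, ill-posedness, and ReLU-rank," arXiv preprint, October 2026.

[3] N. Gillis and S. A. Vavasis, "On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation," *Mathematics of Operations Research*, vol. 43, no. 4, pp. 1072–1084, 2018.

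[4] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, pp. 85–103, Plenum Press, 1972.

[5] A. d'Aspremont, F. Bach, and L. El Ghaoui, "Optimal solutions for sparse principal component analysis," *Journal of Machine Learning Research*, vol. 9, pp. 1269–1294, 2008.

[6] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Transactions on Information Theory*, vol. 60, no. 2, pp. 1248–1259, 2014.

[7] M. Magdon-Ismail, "NP-hardness and inapproximability of sparse PCA," *Information Processing Letters*, vol. 126, pp. 35–38, 2017.

[8] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

[9] M. T. Belachew and N. Gillis, "Solving the maximum clique problem with symmetric rank-one non-negative matrix approximation," *Journal of Optimization Theory and Applications*, vol. 173, pp. 279–296, 2017.
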